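# SELECTING GOOD NORMAL REGRESSION MODELS: ADMISSIBILITY AND A STEIN EFFECT

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the usual empirical Bayes selection rule can be uniformly improved for a fixed number $k\ge p+2$ of normal populations. The loss is linear, the prior is a normal regression with $p$ unknown coefficients, and rules are compared by their Bayes risks at all values of the unknown parameters. When the ratio of the two variance components is known, the usual rule selects by the best linear unbiased predictor. We prove that it is admissible for every fixed design, however large $p$ is. For a uniformly random rotation of a fixed design, it is admissible if and only if $p\le5$. For $p\ge6$ and any rotation invariant design distribution with finite mean, one explicit predictor improves on it in all finite decision problems with linear payoff at once. For independently sampled covariates, under density and moment conditions and $k\ge p+5$, the rule for selecting all good populations is admissible if and only if $p\le3$. When the variance ratio is unknown, the fixed design result holds for hierarchical Bayes rules whose variance prior has bounded support, and the inadmissibility under sampled covariates for $p\ge4$ holds for the standard plug-in rules.

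AMS Subject Classification: Primary 62F07, 62C15; Secondary 62C12.

Key words and phrases: Admissibility, ancillarity paradox, best linear unbiased predictor, empirical Bayes, good population, Stein effect.

## 1. Introduction

Let $\pi_1,\ldots,\pi_k$ be independent normal populations with means $\theta_1,\ldots,\theta_k$ and common variance $\sigma^2$. Call $\pi_i$ good when $\theta_i$ is at least a given control value $\theta_0$. Classical rules for finding the good populations are given by Gupta and Sobel (1958) and Gupta and Miescke (1985). Gupta and Liang (1994) placed a normal regression prior on the means and obtained an empirical Bayes rule with regret $O(k^{-1})$. Later regret bounds cover nonparametric priors (Liang (2000)), means of bounded dispersion (Ishihara and Kurisu (2022)) and misspecified priors (Chen, Lei, Sudijono, Sun and Xie (2025)).

Such bounds leave open whether, for the $k$ at hand, another rule has smaller regret under every prior in the model. For estimation this question has been studied closely. By James and Stein (1961), the best linear unbiased predictor of the means can be improved under squared error once there are three regression coefficients; see also Berger and Strawderman (1996). Brown (1990) found that an estimator can be admissible for each fixed design and inadmissible for a random one, and Wang (1999) found the same for confidence estimation. Yamin (2025) proved the inadmissibility of a plug-in allocation rule under quadratic loss on a bounded parameter space. We know of no corresponding result for empirical Bayes selection. This paper gives one, and the critical dimension is not three.

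Let $\mathcal A$ be a finite subset of $\mathbb R^k$ with at least two elements. Action $a\in\mathcal A$ earns $a'\theta-c(a)$, where the cost $c(a)$ is known. Neither $\mathcal A$ nor $c$ is random. The loss is

$$L(\theta,a)=\frac1k\Big\{\max_{\tilde a\in\mathcal A}[\tilde a'\theta-c(\tilde a)]-[a'\theta-c(a)]\Big\}.\tag{1.1}$$

We call this a *linear problem*. The choice $\mathcal A=\{0,1\}^k$, $c(a)=\theta_0\sum a_i$ gives the loss of Gupta and Liang (1994) for selecting all good populations. Selecting a fixed number of best populations and ranking with linear scores are other examples.

From $\pi_i$ we observe $Y_{i1},\ldots,Y_{im}$, where $m\ge2$. Let $\bar Y$ be the vector of sample means. The $\theta_i$ are drawn independently from $N(x_i'\beta,\tau^2)$. The $k\times p$ matrix $X$ with rows $x_i'$ is observed and has rank $p$, and $k\ge p+2$. It is either fixed, or random with $E\|X\|<\infty$ and a distribution free of the parameters. In the second case the model holds conditionally on $X$. The parameter space is $\beta\in\mathbb R^p$, $(\sigma^2,\tau^2)\in\Lambda\subset(0,\infty)^2$. Put

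$$v^2=\tau^2+\sigma^2/m,\qquad \alpha=\sigma^2/(mv^2).$$

We say that $\alpha$ is *known* if it is constant on $\Lambda$. The scale $\sigma^2$ may still be unknown.

The posterior mean of $\theta$ is

$$\psi=(1-\alpha)\bar Y+\alpha X\beta.\tag{1.2}$$

Let $a(y)$ maximize $a'y-c(a)$, with ties broken in a fixed order. The Bayes rule takes action $a(\psi)$. For a possibly randomized rule $d$ with action $a_d$, the Bayes risk $R(d)=EL(\theta,a_d)$ is a function of $(\beta,\sigma^2,\tau^2)$. The gain of $d$ over $\tilde d$ is

$$G(d,\tilde d)=k[R(\tilde d)-R(d)]=E\big[(a_d-a_{\tilde d})'\psi-c(a_d)+c(a_{\tilde d})\big].\tag{1.3}$$

For known $\alpha$, our results on selection by the best linear unbiased predictor are as follows.

| Design | Problem | Admissible exactly for | Theorem |
|---|---|---|---|
| fixed | any linear problem | all $p$ | 3.1 |
| uniformly random rotation of a fixed design | any linear problem | $p\le5$ | 3.2 |
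| i.i.d. covariates with density and moment conditions, $k\ge p+5$ | all good populations | $p\le3$ | 3.3 |

Theorem 3.2 also gives an explicit improved predictor, which is the same for all linear problems. Theorems 3.1 and 3.3(b) cover certain rules for unknown $\alpha$ as well.

## 2. Empirical Bayes Selection Rules

Let $n=k-p$, $N=k(m-1)$ and $\Sigma=(X'X)^{-1}$, and define

$$\hat\beta=\Sigma X'\bar Y,\qquad e=\bar Y-X\hat\beta,\qquad V=|e|^2,\qquad W=\sum_{i,j}(Y_{ij}-\bar Y_i)^2 .$$

Given $X$, the statistics $\hat\beta\sim N(\beta,v^2\Sigma)$, $V\sim v^2\chi^2(n)$, $W\sim\sigma^2\chi^2(N)$ and $e/|e|$ are independent. The last is uniform on the unit sphere of the residual space. By sufficiency we need only consider rules based on $(X,\hat\beta,e,W)$. Equation (1.2) becomes

$$\psi=(1-\alpha)e+X\hat\beta+\alpha X(\beta-\hat\beta).\tag{2.1}$$

Given an estimator $\hat\alpha=\hat\alpha(V,W)$, the empirical Bayes rule $d^*$ takes action $a(\hat\psi)$, where

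$$\hat\psi=(1-\hat\alpha)\bar Y+\hat\alpha X\hat\beta=(1-\hat\alpha)e+X\hat\beta.\tag{2.2}$$

Three versions will be used.

1. If $\alpha$ is known, take $\hat\alpha=\alpha$. Then (2.2) is the best linear unbiased predictor $\psi^B$; see Robinson (1991). Denote the rule by $d^B$.
2. For a probability distribution $\nu$ on $\Lambda$, take $\hat\alpha=E_\nu[\alpha\mid V,W]$. The resulting rule $d^\nu$ is the hierarchical Bayes rule for $\nu$ and a flat prior on $\beta$. A point mass gives $d^B$.
3. The standard plug-in rules take $\hat\alpha=\min\{1,nW/(mNV)\}$, or the maximum likelihood version with $k$ in place of $n$.

Gupta and Liang (1994) leave $\bar Y_i$ out of the estimates used for $\pi_i$. That version can be improved for an elementary reason. Take $i$ with leverage $h_i=x_i'\Sigma x_i\in(0,1)$. On the event $W\ge mNV/(n-1)$ their estimate of $\alpha$ is one, and they select $\pi_i$ when

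$$x_i'\hat\beta-h_ie_i/(1-h_i)\ge\theta_0 .$$

This favors small values of $e_i$, although $\psi_i$ increases with $e_i$. Replacing $e_i$ by $-e_i$ on this event keeps the selection probability given $(X,\hat\beta,V,W)$, and by (1.3) and (2.1) it has positive gain. We therefore study (2.2), which does not have this defect.

We now define the improved rule. Suppose that $\alpha$ is known and $p\ge6$. Put

$$\lambda=\frac{(p-5)W}{m(N+2)},\qquad w_t=(1-\alpha)e+\Big(1+\frac{2t}{|X\hat\beta|^2}\Big)^{-1/2}X\hat\beta,\qquad \psi^S=|\psi^B|\,\frac{w_\lambda}{|w_\lambda|}.\tag{2.3}$$

The fitted part is shrunk in the manner of James and Stein, with $p-5$ in place of $p-2$. The vector is then restored to the length of $\psi^B=w_0$. The rule $d^S$ takes action $a(\psi^S)$. In particular, it declares $\pi_i$ good when $\psi_i^S\ge\theta_0$.

## 3. Admissibility

**Definition 3.1.** A rule $d$ dominates $\tilde d$ if $G(d,\tilde d)\ge0$ on $\mathbb R^p\times\Lambda$, with strict inequality somewhere. A rule is admissible if no rule dominates it.

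Using regret in place of Bayes risk gives the same definition.

All our admissibility proofs use one criterion. Suppose that either $X$ is fixed and $v\le\bar v<\infty$ almost surely under $\nu$, or $\nu$ is a point mass and $\bar v=v$. For $b\in\mathbb R^p$, let $E_b$ denote expectation when the variances are drawn from $\nu$, $(X,e,W)$ follow the model, and $\hat\beta\sim N(b,\bar v^2\Sigma)$ independently of the rest given $X$.

A *comparison* is an ordered pair of distinct actions $a,\tilde a$. We label it by $l=a-\tilde a$ and put $c_l=c(a)-c(\tilde a)$ and $S_l=l'\hat\psi-c_l$, where $\hat\psi$ is the predictor of $d^\nu$. For a positive function $f$ on $\mathbb R^p$, define

$$t_l(b)=\bar v^2\,|l'X\Sigma\nabla\log f(b)|,\qquad \mathcal E(f)=\sum_l\int f(b)\,E_b\big[t_l(b)\,I(|S_l|\le2t_l(b))\big]\,db,\tag{3.1}$$

where the sum is over all comparisons. By Lemma A.1, $d^\nu$ is admissible if $\mathcal E(f_j)\to0$ for a sequence $f_j$ tending pointwise to one, each with exponential decay and a Lipschitz logarithm. Below, $C$ denotes a positive constant whose value may change.

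### 3.1. Fixed designs

Let $X$ be fixed, and reparametrize so that $\Sigma=I$. Put $x_l=X'l$. Comparison $l$ is in doubt only when $b$ is near the hyperplane $x_l^\perp$, and (3.1) involves only the derivative of $f$ normal to that hyperplane. We therefore seek a prior that is flat across all these hyperplanes at once.

Lemma A.2 provides a norm $\rho$ and a number $\delta>0$ such that, for every $l$,

$$x_l'\nabla\rho(b)=0\quad\text{for almost every } b \text{ with } |x_l'b|<\delta|b|.\tag{3.2}$$

Take $f_j=\exp(-\rho/j)$. Then $t_l\le C/j$, and $t_l=0$ almost everywhere on the cone in (3.2). Under $E_b$ we have $S_l=x_l'b+D_l$, where the distribution of $D_l$ is free of $b$ and has all moments finite. Hence

$$\mathcal E(f_j)\le\frac Cj\sum_l\int P\{|D_l|\ge\delta|b|-2C\}\,db=O(j^{-1}).$$

This proves our first theorem.

**Theorem 3.1.** *Let $X$ be fixed and let $\nu$ have bounded support. In every linear problem and for every $p$, the rule $d^\nu$ is admissible. In particular, $d^B$ is admissible when $\alpha$ is known.*

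The set $\Lambda$ need not be bounded here.

### 3.2. Spherical designs

Call $X$ *spherical* if $OX$ has the same distribution as $X$ for every orthogonal $k\times k$ matrix $O$. Independent $N(0,\Gamma)$ rows are an example, for any nonsingular $\Gamma$. So is a uniformly random rotation of a fixed design, for which $X'X$ is nonrandom. In this subsection $X$ is spherical and $\alpha$ is known.

First let $p\ge6$. The distribution of $(X,\theta,\bar Y,W)$ is unchanged when the first three entries are multiplied by $O$. This operation multiplies $\psi$, $\psi^B$ and $\psi^S$ by $O$. We may therefore average (1.3) over a uniformly distributed $O$.

For a unit vector $o$ and $T>0$, the vector $E_O[O'a(TOo)]$ is fixed by every orthogonal map that fixes $o$. It thus equals $\kappa(T)o$, where

$$\kappa(T)=E[U'a(TU)]$$

and $U$ is uniform on the unit sphere of $\mathbb R^k$. The average cost $E_Oc(a(TOo))$ depends only on $T$. Since $\psi^S$ and $\psi^B$ have the same length,

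$$G(d^S,d^B)=E\big[\kappa(|\psi^B|)\,\psi'(o_\lambda-o_0)\big],\qquad o_t=w_t/|w_t|.\tag{3.3}$$

The definition of $a(\cdot)$ gives $(y-\tilde y)'(a(y)-a(\tilde y))\ge0$. So $\kappa$ is nondecreasing, and $2\kappa(T)=E[U'(a(TU)-a(-TU))]\ge0$. Also $\kappa$ is bounded and tends to $E\max_a a'U>0$ as $T\to\infty$. Nothing else about the decision problem will be used.

Condition on $X$. Put $\phi=\Sigma^{-1/2}\beta$ and $\hat\phi=\Sigma^{-1/2}\hat\beta\sim N(\phi,v^2I_p)$, and let

$$r=|\hat\phi|=|X\hat\beta|,\quad s=(1-\alpha)\sqrt V,\quad r_t=r\Big(1+\frac{2t}{r^2}\Big)^{-1/2},\quad y_t=\frac{r_t}{\sqrt{s^2+r_t^2}}.$$

By (2.1) and the orthogonality of $e$ to the columns of $X$,

$$\psi'o_t=\frac{s^2+rr_t}{\sqrt{s^2+r_t^2}}-\alpha y_t\frac{\hat\phi'(\hat\phi-\phi)}{r}.$$

Since $\partial r_t/\partial t=-r_t^3/r^4$, differentiation gives

$$\frac{\partial}{\partial t}\psi'o_t=\frac{s^2y_t^3}{r^5}\Big[\alpha\hat\phi'(\hat\phi-\phi)-r(r-r_t)\Big],\qquad 0\le r(r-r_t)\le t.\tag{3.4}$$

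Let $H_t=\kappa(\sqrt{s^2+r^2})\,s^2y_t^3$. For fixed $s$, this function is nonnegative, bounded, nondecreasing in $r$ and nonincreasing in $t$. The field $r^{-5}\hat\phi$ has divergence $(p-5)r^{-5}$, and it is weakly differentiable because $p\ge6$. The identity of Stein (1981) therefore gives

$$E\big[H_tr^{-5}\hat\phi'(\hat\phi-\phi)\mid X,V,W\big]\ge(p-5)v^2\,E\big[H_tr^{-5}\mid X,V,W\big].\tag{3.5}$$

For smooth $H_t$, the omitted term is the conditional mean of $v^2r^{-4}\partial H_t/\partial r\ge0$. The general case follows by approximating $H_t$ by bounded smooth nondecreasing functions of $r$.

Put $\lambda_0=(p-5)\alpha v^2=(p-5)\sigma^2/m$. Integrate (3.4) along $t=u\lambda$, $0\le u\le1$. Given $X$, all terms are absolutely integrable, since $Er^{-5}<\infty$. From (3.3) and (3.5),

$$G(d^S,d^B)\ge\int_0^1E\big[\lambda(\lambda_0-u\lambda)H_{u\lambda}\,r^{-5}\big]\,du .$$

The first two moments of $W$ give $E[\lambda(\lambda_0-\lambda)]=0$. Moreover $\lambda$ is independent of $(r,s)$, and $\lambda(\lambda_0-\lambda)(H_{u\lambda}-H_{u\lambda_0})\ge0$. Hence $E[\lambda(\lambda_0-\lambda)H_{u\lambda}\mid r,s]\ge0$, and

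$$G(d^S,d^B)\ge\int_0^1(1-u)\,E\big[\lambda^2H_{u\lambda}\,r^{-5}\big]\,du>0.\tag{3.6}$$

The argument also allows an intercept. Let $x_i'=(1,z_i')$, where the $z_i$ are i.i.d. nonsingular normal vectors of dimension $p-1\ge6$. Let $M$ be the average of the $\bar Y_i$. Apply (2.3) to $X\hat\beta-M\mathbf 1$ and $\psi^B-M\mathbf 1$, with $p-1$ in place of $p$ in $\lambda$, and then add $M\mathbf 1$ back. The model is invariant under orthogonal maps fixing $\mathbf 1$. Averaging over these maps gives (3.3) within $\mathbf 1^\perp$, with

$$\kappa(T)=E_U[U'a(M\mathbf 1+TU)]$$

and $U$ uniform on the unit sphere of $\mathbf 1^\perp$. Indeed, the averages of $\mathbf 1'a$ and $c(a)$ depend only on $M$ and $T$, so they cancel. Given $X$, the variable $M$ is independent of $e$, $W$ and the estimated slopes. Thus (3.4)–(3.6) hold conditionally on $M$. The last inequality is strict provided that some two actions differ by a nonconstant vector.

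Next let $p\le5$ and let $X'X$ be nonrandom. Reparametrize so that $\Sigma=I$, and let $\nu$ be a point mass in $\Lambda$. With $\langle b\rangle=(1+|b|^2)^{1/2}$ and $0<\delta,\epsilon\le\frac12$, take

$$f(b)=\langle b\rangle^{-2\delta}e^{-\epsilon\langle b\rangle},\qquad \nabla\log f(b)=-g(b)\,b,\qquad g(b)=\frac{2\delta}{\langle b\rangle^2}+\frac{\epsilon}{\langle b\rangle}.\tag{3.7}$$

Put $D=l'Xb$, so that $t_l=v^2g|D|$. For small $\delta$ and $\epsilon$ we have $2t_l\le|D|/2$. Given $X$, the variable $S_l$ is normal with mean $D-c_l$ and variance between $(1-\alpha)^2v^2|l|^2$ and $v^2|l|^2$. Its density on $[-2t_l,2t_l]$ is therefore at most $Ce^{-D^2/C}$. Furthermore, $D$ is distributed as $|l||b|U_1$, and $U_1$ has a bounded density because $k\ge3$. It follows that

$$E_b[t_lI(|S_l|\le2t_l)]\le Cg^2E[D^2e^{-D^2/C}]\le Cg^2/\langle b\rangle .$$

In polar coordinates, since $p\le5$,

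$$\mathcal E(f)\le C(\delta^2+\epsilon^2)+C\int_1^\infty r^{1-2\delta}e^{-\epsilon r}\Big(\frac{\delta^2}{r^2}+\epsilon^2\Big)dr\le C(\delta+\epsilon^{2\delta}).\tag{3.8}$$

This tends to zero along $\delta=1/j$, $\epsilon=e^{-j^2}$, and Lemma A.1 applies. We have proved the following.

**Theorem 3.2.** *Let $\alpha$ be known.*

*(a) If $X$ is spherical and $p\ge6$, then $R(d^S)<R(d^B)$ at every parameter point, in every linear problem.*

*(b) For a model with an intercept and i.i.d. nonsingular normal covariate vectors of dimension at least six, the centered version of $d^S$ satisfies $R(d^S)\le R(d^B)$ in every linear problem. The inequality is strict everywhere if some two actions differ by a nonconstant vector.*

*(c) If $X$ is spherical and $X'X$ is nonrandom, then in every linear problem $d^B$ is admissible if and only if $p\le5$.*

The predictor $\psi^S$ does not involve the design distribution, the control value or the decision problem. Hwang (1985) studied simultaneous domination for a different class of losses, the increasing functions of the estimation error.

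The improvement can be large. Consider selecting all good populations under a spherical design with $\theta_0=0$. Then $\kappa$ is constant, and the regrets of $d^B$ and $d^S$ are $k^{-1}\kappa E[|\psi|-\psi'o]$ with $o=o_0$ and $o=o_\lambda$. Let $\beta=0$, $\alpha=\frac12$, $k\to\infty$ and $p/k\to\frac1{10}$. By the law of large numbers, the tangents of the angles that $\psi$, $\psi^S$ and $\psi^B$ make with $e$ tend to $1/3$, $\sqrt2/3$ and $2/3$. The ratio of the regret of $d^S$ to that of $d^B$ then tends to about $0.20$.

### 3.3. Sampled covariates

When $X'X$ is itself random, improvement can begin earlier. The mechanism is that of Brown (1990): the correlation between an estimated mean and the other estimated coefficients varies with the design.

First let $p\le3$, let $\alpha$ be known, and assume $E\|\Sigma\|^{3/2}<\infty$. Use (3.7) and a point mass $\nu$. Fix $X$ and a comparison with $x=X'l\ne0$; the other comparisons have $t_l=0$. Write $b=b_\perp+ux/|x|$ with $b_\perp\perp x$. Then $f(b)\le f(b_\perp)$ and

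$$t_l(b)\le T:=v^2|\Sigma x|\,(2\delta/\langle b_\perp\rangle+\epsilon).$$

Now $S_l$ is $u|x|$ plus a variable whose distribution is free of $b$, so $\int P\{|S_l|\le2T\}\,du=4T/|x|$. Also $|\Sigma x|^2/|x|\le\|\Sigma\|^{3/2}|l|$. Therefore

$$\mathcal E(f)\le C\,E\|\Sigma\|^{3/2}\int_{\mathbb R^{p-1}}f(b_\perp)\Big(\frac{2\delta}{\langle b_\perp\rangle}+\epsilon\Big)^2db_\perp .$$

Since $p-1\le2$, the bound (3.8) holds again, and $d^B$ is admissible.

For $p\ge4$ we consider the selection of all good populations, and we allow $\alpha$ to be unknown. Two conditions are needed.

**Condition D.** The $x_i$ are i.i.d. and $k\ge p+5$. The distribution of $x_1$ is at least a positive multiple of Lebesgue measure on some ball of $\mathbb R^p$ or, in a model with intercept, on some ball of $\{1\}\times\mathbb R^{p-1}$.

**Condition V.** One of the following holds.

(1) $\alpha$ is bounded away from zero on $\Lambda$, and $\hat\alpha$ takes values in a compact subinterval of $(0,1)$.

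(2) There are positive constants $c_0,c_1,c_2$ such that $c_1W/V\le\hat\alpha\le c_2W/V\le\frac12$ whenever $W/V\le c_0$.

Case (1) covers $d^B$ for known $\alpha$, and $d^\nu$ for compact $\Lambda$. Case (2) covers the standard plug-in rules, with no restriction on $\Lambda$. We shall improve $d^*$ by changing only the decision on $\pi_1$.

*Step 1: reduction of the design.* Condition on $x_1=x$, where $x$ lies in a small closed ball that is interior to the ball of Condition D and does not contain zero. Put $q=p-1$ and write

$$X\beta=u\,x'\beta+Z\gamma,\qquad\gamma\in\mathbb R^q,$$

where the first row of $(u,Z)$ is $(1,0)$. With an intercept, take $u=\mathbf 1$ and let $Z$ have rows $(z_j-z_1)'$. Without one, take $u=Xx/|x|^2$ and $Z=XE$, where the columns of $E$ are an orthonormal basis of $x^\perp$.

Let $\Pi_x$ be the distribution under which the last $k-1$ rows of $Z$ form a matrix uniform on a small Frobenius ball about zero. Without an intercept, let $(u_2,\ldots,u_k)$ be independent of $Z$ and uniform on a small cube about $(1,\ldots,1)$. By Condition D, the true distribution $\Pi$ of $(x_2,\ldots,x_k)$ satisfies $\Pi\ge c_3\Pi_x$ for some $c_3>0$. We can apply a modified decision with probability $c_3\,d\Pi_x/d\Pi$ and keep $d^*$ otherwise. So it suffices to obtain a positive gain under $\Pi_x$.

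Write $Z=QB$, with $B=(Z'Z)^{1/2}$ and $Q'Q=I_q$, and condition further on $(u,B,QQ')$. Under $\Pi_x$, the matrix $Q$ is then a uniformly distributed orthonormal basis of its column space. Hence $Q'u=\varrho\iota$, where $\varrho=|QQ'u|$ is fixed and $\iota$ is uniform on the unit sphere of $\mathbb R^q$. The leverage of $\pi_1$ is $h=(|u|^2-\varrho^2)^{-1}$, which is also fixed.

Almost surely $\varrho>0$ and $0<h<1$. We modify the rule only on an event of positive probability on which $\varrho$, $h$ and $1-h$ are bounded away from zero. From here on, constants are uniform on this event and do not depend on the parameters.

Put $z=x'\hat\beta-\theta_0$, $\mu=x'\beta-\theta_0$ and $\gamma_*=B\gamma$. The normal equations give

$$\hat\gamma_*:=B\hat\gamma=\gamma_*+\varrho(\mu-z)\iota+v\zeta,\qquad e_1=\sqrt{(1-h)V}\,\xi.\tag{3.9}$$

Here $z\sim N(\mu,v^2h)$, $\zeta\sim N(0,I_q)$, and $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^n$. The variables $\iota,z,\zeta,\xi,V,W$ are independent.

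*Step 2: the modified rule.* Let $\vartheta=1$ in case V(1), and $\vartheta=(W/V)I(W/V\le c_0)$ in case V(2). For small $\eta,\epsilon>0$, define

$$y=\frac z{\sqrt V},\qquad K=\vartheta y^2I(|y|\le\eta),\qquad F(w)=\frac{w}{1+|w|^2},\qquad \Delta=\epsilon K\,\iota'F\Big(\frac{\hat\gamma_*}{\sqrt V}\Big).$$

Where $K>0$, the rule $d^*$ selects $\pi_1$ when

$$\xi\ge\xi_0:=-\frac{y}{(1-\hat\alpha)\sqrt{1-h}},$$

and $|\xi_0|\le\frac12$ if $\eta$ is small. Replace $\xi_0$ by the threshold $\xi_1$ that changes the conditional selection probability by exactly $\Delta$. This threshold is a statistic. The density of $\xi$ is bounded below on $[-\frac34,\frac34]$, so for small $\epsilon$ the threshold exists and $|\xi_1-\xi_0|\le C|\Delta|$.

With $A=(1-\alpha)\hat\alpha/(1-\hat\alpha)$, equation (2.1) gives

$$\psi_1-\theta_0=\alpha\mu-Az+(1-\alpha)\sqrt{(1-h)V}\,(\xi-\xi_0).$$

After averaging over $\xi$, the gain is therefore at least

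$$\Delta(\alpha\mu-Az)-C(1-\alpha)\sqrt V\,\Delta^2.\tag{3.10}$$

*Step 3: averaging over the design.* Let $j(w)=(1+|w|^2)^{-1}$. Then $|F|^2\le j$ and

$$\operatorname{div}F=(q-2)j+2j^2\ge j.$$

This is where $p\ge4$ is used. With $\omega$ uniform in the unit ball of $\mathbb R^q$, put

$$J(T,V)=E_{\omega,\zeta}\,(\operatorname{div}F)\Big(\frac{\gamma_*+\varrho T\omega+v\zeta}{\sqrt V}\Big),$$

and write $J=J(\mu-z,V)$. The divergence theorem and (3.9) give

$$E[\Delta\mid z,V,W]=\frac{\epsilon\varrho}{q}\,\frac{KJ}{\sqrt V}\,(\mu-z).$$

The inequality $j(w)\le2(1+|w-\tilde w|^2)j(\tilde w)$ gives

$$E[\Delta^2\mid z,V,W]\le C\epsilon^2K^2J\,\{1+(\mu-z)^2/V\}.$$

By Condition V, $(1-\alpha)\vartheta\le CA$ where $K>0$. Thus the expectation of (3.10) is at least

$$\frac{\epsilon\varrho}{q}\,E\Big[\frac{KJ}{\sqrt V}\Big\{\alpha\mu^2-(\alpha+A)\mu z+Az^2-C\epsilon A(z^2+\mu^2)\Big\}\Big].\tag{3.11}$$

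Let $\hat E$ denote expectation under the probability distribution obtained by reweighting $(z,V,W)$ by $KJ/\sqrt V$. By Lemma A.3, the $\hat E$-mean of the expression in braces is at least

$$(1-C\eta-C\epsilon)\,\alpha\mu^2+(1-C\epsilon)\,\hat E[Az^2].$$

For small $\eta$ and $\epsilon$, chosen independently of the parameters, this is positive. The results of this subsection are collected below.

**Theorem 3.3.** *(a) Let $\alpha$ be known, $p\le3$ and $E\|(X'X)^{-1}\|^{3/2}<\infty$. Then $d^B$ is admissible in every linear problem.*

*(b) Let $p\ge4$ and let Conditions D and V hold. For selecting all good populations, there is a rule whose Bayes risk is strictly smaller than that of $d^*$ at every point of $\mathbb R^p\times\Lambda$.*

For i.i.d. nonsingular normal covariates, with or without an intercept, both design assumptions hold when $k\ge p+5$. For known $\alpha$, the rule $d^B$ for selecting all good populations is then admissible exactly when $p\le3$.

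Unlike $d^S$, the rule in (b) uses the design distribution, and its gain may be small. We have not extended Theorem 3.2 or Theorem 3.3(a) to unknown $\alpha$.

## 4. Appendices

The first lemma is a form of the method of Blyth (1951). Its integration by parts follows Brown (1971) and Brown and Hwang (1982).

**Lemma A.1.** *In the setting of (3.1), let each $f_j>0$ decay exponentially and have a Lipschitz logarithm. If $f_j\to1$ pointwise and $\mathcal E(f_j)\to0$, then $d^\nu$ is admissible.*

Proof: Suppose that $G(d,d^\nu)\ge0$ everywhere. Let $l$ be the random comparison of $a_d$ with $a_{d^\nu}$, and put $l=0$ and $S_l=0$ when these actions agree. Then $S_l\le0$.

Given $b$, draw the variances from $\nu$ and then draw $\beta$ from $N(b,(\bar v^2-v^2)\Sigma)$. This is a legitimate prior, because either $X$ is fixed or $\beta=b$. The data then have the distribution defining $E_b$.

Given the variances and the data, $\beta-\hat\beta$ has mean $(v^2/\bar v^2)(b-\hat\beta)$. Given the data, the variances have their $\nu$-posterior based on $(V,W)$. By (1.3) and (2.1),

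$$0\le E_b\big[-|S_l|+\chi\,l'X(b-\hat\beta)\big],\qquad \chi=E_\nu[\alpha v^2\mid V,W]/\bar v^2\in(0,1).$$

Multiply by $f=f_j$ and integrate over $b$. All terms are absolutely integrable. For fixed data, integration by parts in $b$ against the $N(b,\bar v^2\Sigma)$ density of $\hat\beta$ replaces $b-\hat\beta$ by $\bar v^2\Sigma\nabla\log f(b)$. The second term is then at most $t_l(b)$. Since

$$-|S|+t\le-\tfrac12|S|+t\,I(|S|\le2t)\qquad(t\ge0),$$

we obtain

$$\tfrac12\int f_j(b)\,E_b|S_l|\,db\le\mathcal E(f_j).$$

By Fatou's lemma, $E_b|S_l|=0$ for almost every $b$.

For a fixed comparison, $S_l=0$ has probability zero. If $X'l\ne0$, this follows from the normality of $\hat\beta$. If $X'l=0$, it follows from $\hat\alpha<1$, $n\ge2$ and the uniformity of $e/|e|$. So $d$ and $d^\nu$ agree almost surely under $E_b$ for some $b$. All the distributions of the data considered here have the same null sets. Hence the two rules have identical risks. ∎

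**Lemma A.2.** *For any finitely many vectors $x_l\in\mathbb R^p$, there are a norm $\rho$ and a number $\delta>0$ satisfying (3.2).*

Proof: Discard the zero vectors and put $H_l=x_l^\perp$. Let $\mathcal L$ be the finite family of all intersections of these hyperplanes, including $\mathbb R^p$. There is $M\ge1$ such that

$$\operatorname{dist}(b,L\cap H_l)\le M\{\operatorname{dist}(b,L)+\operatorname{dist}(b,H_l)\}\tag{A.1}$$

for all $b$, $l$ and $L\in\mathcal L$, because both sides define norms on $\mathbb R^p/(L\cap H_l)$.

Put $\epsilon_j=\frac12(4M)^{j-p}$ for $0\le j\le p$. With $P_L$ the orthogonal projection onto $L$, define

$$\rho(b)=\max_{L\in\mathcal L}\frac{|P_Lb|}{(1-\epsilon^2_{\operatorname{codim}L})^{1/2}} .$$

This is a norm, and $\rho(b)\ge|b|$.

Let $|b|=1$ and $\operatorname{dist}(b,H_l)<\epsilon_0$. Suppose that the maximum is attained at $L$, of codimension $j$. Since $\rho(b)\ge1$, we have $\operatorname{dist}(b,L)\le\epsilon_j$. If $L\not\subset H_l$, then $\tilde L=L\cap H_l$ has codimension $j+1$, and (A.1) gives $\operatorname{dist}(b,\tilde L)\le2M\epsilon_j=\epsilon_{j+1}/2$. As $\epsilon_j\le\epsilon_{j+1}/4$,

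$$\frac{|P_{\tilde L}b|^2}{1-\epsilon_{j+1}^2}\ge\frac{1-\epsilon_{j+1}^2/4}{1-\epsilon_{j+1}^2}>\frac1{1-\epsilon_j^2}\ge\rho(b)^2,$$

which is impossible.

Thus, on the open cone $\operatorname{dist}(b,H_l)<\epsilon_0|b|$, the norm $\rho$ equals the maximum over those $L$ contained in $H_l$. That maximum is unchanged when a multiple of $x_l$ is added to $b$. Take $\delta=\epsilon_0\min_l|x_l|$. ∎

**Lemma A.3.** *In the setting of (3.11), let $\eta^2\le h$. There is a constant $C$, independent of $\eta$ and of the parameters, such that*

$$\hat E[A]\le C\alpha,\qquad \big|\hat E[(\alpha+A)z]\big|\le C\eta\,\alpha|\mu| .$$

Proof: The construction and the bounds in Condition V are unaffected by rescaling. So take $v=1$ and $\sigma^2=m\alpha$. Let $p_W$ be the density of $W$. Under $\hat E$, the density of $(y,V,W)$ is proportional to

$$y^2I(|y|\le\eta)\,\vartheta\,J(\mu-z,V)\,e^{-(z-\mu)^2/(2h)}\,V^{n/2-1}e^{-V/2}\,p_W(W),\qquad z=y\sqrt V .$$

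The function $J(T,V)$ is even in $T$. Since $|\nabla j|\le j$, we have $|\nabla\operatorname{div}F|\le2\operatorname{div}F$, and so

$$|\partial\log J/\partial T|\le2\varrho/\sqrt V.\tag{A.2}$$

Given $(|y|,V,W)$, the log odds of the sign of $z$ are therefore at most $2|\mu z|/h+4\varrho|\mu|/\sqrt V$ in absolute value. Using $|z|\le\eta\sqrt V$, we get

$$\big|\hat E[z\mid|y|,V,W]\big|\le C\eta|\mu|+C\min\{\eta\sqrt V,\ \eta^2|\mu|V\}.\tag{A.3}$$

By (A.2) and $j\le\operatorname{div}F\le qj$, the function $J(\mu-z,V)$ is within constant factors of

$$J_0(V)=E_{\omega,\zeta}\frac{V}{V+|\gamma_*+\varrho\mu\omega+\zeta|^2}.$$

Note that $J_0$ is nondecreasing and $J_0/V$ is nonincreasing. Up to constant factors, we may thus compute means of nonnegative functions of $(V,W)$, given $|y|$, under the density proportional to

$$\vartheta\,p_W(W)\,J_0(V)\cosh(b\sqrt V)\,V^{n/2-1}e^{-V(1+y^2/h)/2},\qquad b=|\mu y|/h .$$

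Denote this expectation by $\tilde E$.

In case V(1), $A\le C\alpha$. In case V(2), $A\le CW/V$. In that case, given $V$, the variable $W$ is a $\sigma^2\chi^2(N+2)$ variable conditioned to be at most $c_0V$, so $\tilde E[W\mid V]\le(N+2)m\alpha$. In both cases,

$$\tilde E[\alpha+A\mid V]\le C\alpha(1+1/V).\tag{A.4}$$

It remains to bound moments of $V$. The function $M(V)=\int\vartheta\,p_W\,dW$ equals $1$ in case V(1) and $N\sigma^2V^{-1}P\{\chi^2(N+2)\le c_0V/\sigma^2\}$ in case V(2). In both cases $VM(V)$ is nondecreasing and $V^{-N/2}M(V)$ is nonincreasing.

Consequently the density of $V$ under $\tilde E$ has a nondecreasing ratio to $V^{n/2-2}e^{-V}$. Since $n\ge5$, this gives $\tilde E[1/V]\le2/(n-4)$.

The same density has a nonincreasing ratio to $V^{(n+N)/2}e^{-V/2}\cosh(b\sqrt V)$. For the distribution with density proportional to this last function, integration by parts gives $EV\le n+N+2+b\sqrt{EV}$, and hence $EV\le2(n+N+2)+b^2$. Therefore

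$$\tilde E[1/V]\le C,\qquad \tilde E[V]\le C(1+\eta^2\mu^2).\tag{A.5}$$

The first assertion follows from (A.4) and (A.5). For the second, (A.3) and (A.4) show that it is enough to bound

$$\tilde E\big[(1+1/V)\min\{\eta\sqrt V,\ \eta^2|\mu|V\}\big].$$

Use the second entry of the minimum when $\eta|\mu|\le1$ and the first when $\eta|\mu|>1$. By (A.5), the result is at most $C\eta^2|\mu|$ in either case. ∎
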